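# The Statistical Price of a State Sensing Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov decision process (MDP) with a state sensing cost, the agent sees its next state only if it pays a fee $k$. We determine how much data is needed to solve such a problem. With $S$ states, $A$ actions, effective horizon $H$ and running costs in $[0,1]$, we show that
$$\widetilde\Theta\Big(\frac{SAH^3}{\varepsilon^2}\,\min\{1+k,\;S,\;H\}\Big)$$
simulated transitions are necessary and sufficient to find an $\varepsilon$-optimal policy. This holds for every $k\ge0$ and every $\varepsilon$ below an absolute constant. Thus a constant fee leaves the problem as easy to learn as a fully observed MDP, up to logarithms, although good policies may stay blind for the whole horizon. Larger fees raise the sample complexity linearly, until it saturates. The main tool is a chaining argument over blind action sequences, in which the fee bounds the variance at every time scale.

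## 1 Introduction

An agent controlling an MDP normally sees the state before each decision. When seeing the state requires a laboratory test or a battery-powered sensor, the agent must also decide when to look. Kapoor and Nair (2025) study the discounted version of this problem. They argue that it is more tractable than a general partially observable MDP (POMDP), because one payment removes all uncertainty. They also point to the lack of theory behind reinforcement learning methods for it.

Their algorithms take the transition matrices as given. In applications these matrices are estimated, so we ask how much data the problem requires. For a fully observed MDP the answer is $\widetilde\Theta(SAH^3/\varepsilon^2)$. There are two obvious ways to extend this to costly sensing. One can estimate each transition row against all test vectors, which loses a factor $S$. One can also take a union bound over blind action sequences, which loses a factor $H$. A moderate fee does not make those sequences short: forcing a measurement every $\ell$ steps can cost about $kH/\ell$.

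We show that the fee nevertheless controls the loss. Our contributions are as follows.

- We give an algorithm that uses $\widetilde O(SAH^3d/\varepsilon^2)$ samples, where $d=\min\{1+k,S,H\}$.
- We prove a lower bound that matches in all five parameters, up to logarithms.
- We show that, for small $\varepsilon$, solving the truncated MDP of Kapoor and Nair on the empirical model attains the same rate.
- We show that the result fails for general POMDPs. If the agent also receives free partial observations, a factor $S/\log S$ is necessary already at $k=1$.

**Related Literature.** The model appears in Hansen (1994). Bellinger et al. (2021) and Krale et al. (2023) give learning algorithms for it, and Nam et al. (2021) prove polynomial sample bounds for an episodic version. Lee et al. (2023) treat POMDPs whose hidden states are disclosed after each episode. We know of no earlier minimax rate for costly sensing, and no lower bound that grows with $k$.

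The fully observed rate is due to Azar et al. (2013). Its range of accuracies was widened by Sidford et al. (2018), Agarwal et al. (2020) and Li et al. (2020); see Chen et al. (2026) for a survey. We use the total variance argument of Azar et al., the monotone variance-reduced iteration of Sidford et al., and the reuse of trajectories across policies from Kearns et al. (1999).

The closest results concern delayed or missing observations (Chen et al., 2023; Lee and Jamieson, 2026). Lee and Jamieson show that a maximum delay $D$ multiplies the minimax regret by $\sqrt D$. Our hard instance shares with theirs the idea of making the value of a blind sequence an $\ell_1$ norm. We combine it with moment matching (Lepski et al., 1999; Cai and Low, 2011). A maximum delay limits the length of blind sequences directly, whereas a fee does not. Overcoming this is the main new step in our upper bound.

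## 2 Problem Formulation

**Baseline MDP:** There are $S$ states and $A$ actions. Action $a$ has an unknown transition matrix $T_a$ and a known cost vector $C_a\in[0,1]^S$. The discount factor is $\alpha\in[1/2,1)$, and $H=1/(1-\alpha)$. Distributions are row vectors, and $e_s$ is the point mass at $s$. Inequalities and scalar functions act on vectors entrywise, and $\|\cdot\|$ is the maximum norm.

**MDP with state sensing cost:** In the problem $\mathcal M_k$, the agent knows the initial state $X_0$. At time $t$ it chooses an action and decides whether to *sense*. If it senses, it pays an additional $k$ at time $t$ and learns $X_{t+1}$. Otherwise the action is *blind* and it learns nothing.

Let $V^\pi(s)$ be the expected discounted cost of a policy $\pi$ from $s$, fees included. Let $V^*$ be the optimal value of $\mathcal M_k$. Staying blind forever is allowed, so $0\le V^*\le H$.

Let $J(b)$ be the optimal cost when $X_0$ has law $b$ and is hidden. It is an infimum of linear functions of $b$, and so is concave. It satisfies $J(e_s)=V^*(s)$, $J(b)\ge bV^*$, and the Bellman equation
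$$J(b)=\min_a\min\big\{\,bC_a+\alpha J(bT_a),\;\; bC_a+k+\alpha\, bT_aV^*\big\}.\tag{1}$$

**Sample complexity:** A learner queries state-action pairs, possibly adaptively. A query $(s,a)$ returns an independent draw from $e_sT_a$. The learner then outputs a policy $\pi$, which is *$\varepsilon$-optimal* if $\|V^\pi-V^*\|\le\varepsilon$. Throughout,
$$d=\min\{1+k,\,S,\,H\}.$$

For upper bounds we assume $k\le H$, without loss of generality. Indeed, if $k>H$, first learn a policy for the fee $H$. Then make its first sensing action blind, and stay blind from there on. This does not increase its cost, and the optimal value is nondecreasing in the fee.

**Plans:** A *plan* $w=a_0\cdots a_{\ell-1}$ of length $|w|=\ell\ge1$ is a sequence of actions of which only the last one senses. Write $T_{t,u}=T_{a_t}\cdots T_{a_{u-1}}$ and $T_w=T_{0,\ell}$. The cost of $w$ followed by a terminal value $V$ is
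$$Q_wV=\sum_{t<\ell}\alpha^tT_{0,t}C_{a_t}+\alpha^{\ell-1}k+\alpha^\ell T_wV .$$
The *gap* of $w$ at $s$ is $g(s,w)=(Q_wV^*)(s)-V^*(s)\ge0$.

We fix a depth $m$ and consider only plans of length at most $m$. A *plan policy* $\pi$ executes the plan $\pi(s)$ whenever it observes $s$. These are the deterministic stationary policies of the truncated MDP $\mathcal M_{k,m-1}$ of Kapoor and Nair, started from observed states. If $0=t_0<t_1<\cdots$ are the observation times, define
$$(G^\pi f)(s)=\mathbb E^\pi_s\sum_{i\ge0}\alpha^{t_i}f\big(X_{t_i},\pi(X_{t_i})\big).$$
Telescoping gives
$$G^\pi g=V^\pi-V^*,\qquad G^\pi(1-\alpha^{|w|})=1.\tag{2}$$

## 3 Variance-Reduced Plan Iteration

Fix $0<\varepsilon\le\sqrt d$ and $0<\delta\le1/2$. With $\eta=1/100$ and large absolute constants $c_0,c_1$, set
$$L=c_0\log\frac{SAH}{\varepsilon\delta},\qquad m=1+\Big\lceil H\log\frac{H^2}{\eta\varepsilon}\Big\rceil,\qquad I=\Big\lceil\log_2\frac H\varepsilon\Big\rceil,$$
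$$N=\Big\lceil\frac{c_1L^5H^3d}{\varepsilon^2}\Big\rceil,\qquad N'=\Big\lceil\frac{4H^2L}{\eta^2}\Big\rceil.\tag{3}$$

The algorithm uses two estimators. The *empirical model* $\widehat T$ consists of the transition frequencies in $N$ samples per pair. Substituting it for $T$ defines $\widehat T_w$ and $\widehat Q_w$.

The *trajectory estimator* uses $N'$ independent tables, each holding one sample for every pair. For each length $\ell\le m$, form $\lfloor N'/\ell\rfloor$ disjoint groups of $\ell$ tables. Using one table per step, a group simulates every plan of length $\ell$ from every state. Let $e_s\widetilde T_w$ be the empirical law of the resulting endpoints.

> **Algorithm 1: Variance-Reduced Plan Iteration**
>
> 1. Set $\bar V\gets0$.
> 2. For $i=I,I-1,\dots,1$, set $(\bar V,\pi)\gets\mathsf{Refine}(\bar V,2^i\varepsilon)$.
> 3. Return $\pi$.

> **Algorithm 2: $\mathsf{Refine}(\bar V,\beta)$**
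>
> 1. Draw a fresh empirical model. Set $V_0\gets\bar V+2\beta$ and choose any plan policy $\pi$.
> 2. For $n=1,\dots,\lceil5H\rceil$:
>    - Draw fresh tables. For every plan $w$, compute
>    $$\widetilde B_w=\widehat Q_w\bar V+\alpha^{|w|}\widetilde T_w(V_{n-1}-\bar V)+2\eta\beta(1-\alpha^{|w|}).$$
>    - Set $V_n\gets\min\{V_{n-1},\min_w\widetilde B_w\}$.
>    - Wherever $V_n(s)<V_{n-1}(s)$, set $\pi(s)$ to a minimizing plan.
> 3. Return the last $V_n$ and $\pi$.

### 3.1 Walkthrough of $\mathsf{Refine}$

The routine receives a vector within $\beta$ of $V^*$ and halves the error bound. The first term of $\widetilde B_w$ evaluates all plans once, on a large sample. The second term tracks later changes in the value. These have size $O(\beta)$, so a small sample suffices. The third term makes the estimate pessimistic, so that the values also certify the recorded plans.

Like an exact solution of the truncated MDP, the algorithm enumerates blind sequences. Our guarantees concern samples and not running time.

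## 4 Learning $\mathcal M_k$ with Provable Guarantees

All proofs are in Appendix A.

### 4.1 The minimax rate

**Theorem 4.1.** *For every $k\ge0$ and $0<\varepsilon\le\sqrt d$, Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. The number of queries is*
$$O\Big(\frac{SAH^3d}{\varepsilon^2}\log^6\frac{SAH}{\varepsilon\delta}\Big).$$

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $S,A\ge4$, $H\ge2$, $k\ge0$ and $0<\varepsilon\le c\sqrt d$. Any learner that is $\varepsilon$-optimal with probability at least $3/4$ on every instance needs a query budget of at least*
$$c\,\frac{SAH^3d}{\varepsilon^2\log(2d)}.$$

A simulator can reproduce any trajectory at one query per step. The lower bound therefore also applies to learners that interact with the system, even if sensing is free during training.

With somewhat more data, a single empirical model suffices.

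**Corollary 4.3.** *Let $0<\varepsilon\le\sqrt d$, and form the empirical model from $\max\{N,\lceil c_1SH^2L\rceil\}$ samples per pair. With probability at least $1-\delta$, every plan policy that is optimal in its truncated MDP is $\varepsilon$-optimal for $\mathcal M_k$.*

This has the optimal order when, in addition, $\varepsilon^2\le Hd/S$.

Now enlarge the model by letting the agent see a known function of $X_{t+1}$ for free after each step. The decision to sense is still made together with the action.

**Proposition 4.4.** *In the enlarged model, let $S,A\ge4$, $k\ge1$ and $0<\varepsilon\le cH/\log S$. Success with probability $3/4$ on every instance requires $c\,S^2AH^3/(\varepsilon^2\log S)$ queries.*

### 4.2 Analysis via the value of information

The upper bound rests on the following uniform estimate. Let
$$\mathrm{err}(s,w)=\big|(\widehat Q_wV^*-Q_wV^*)(s)\big|.$$

**Theorem 4.5.** *Suppose the number of samples per pair is at least the value $N$ in (3). With probability at least $1-\delta/(10I)$, every plan policy $\pi$ satisfies*
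$$G^\pi\mathrm{err}\le\eta\varepsilon+\tfrac12(V^\pi-V^*).$$

To describe the main step, fix a plan $w=a_0\cdots a_{\ell-1}$. For $0\le t\le\ell$, its remaining cost, discounted to time zero, is
$$W_t=\sum_{v=t}^{\ell-1}\alpha^vT_{t,v}C_{a_v}+\alpha^{\ell-1}k+\alpha^\ell T_{t,\ell}V^*.$$
For $t\le u<\ell$, define
$$\Phi_{t,u}(y)=e_yT_{t,u}W_u-\alpha^uJ(e_yT_{t,u}),\tag{4}$$
and put $\Phi_{t,u}=0$ for $u\ge\ell$. This is what an agent who knows $X_t=y$ would save by abandoning the plan at time $u$ and acting optimally from then on. Write $\mathrm{sd}_a(f)$ for the vector $\sqrt{T_a(f^2)-(T_af)^2}$.

**Lemma 4.6.** *Let $X_0=s,X_1,\dots,X_\ell$ be generated by $w$, and let $1\le u<\ell$. Then $0\le\Phi_{t,u}\le2H$ for all $t\le u$, and*
$$\sum_{t=1}^u\mathbb E\big[\mathrm{sd}_{a_{t-1}}(\Phi_{t,u})(X_{t-1})^2\big]\le2H\alpha^u\big(g(s,w)+\alpha^{u-1}k\big).$$

The right side does not grow with the number of terms. Informally, we use this as follows. We split $W_t$ into increments that depend on the next $1,2,4,\dots$ actions. At scale $h$, the union bound over actions costs a factor $\sqrt h$. For a good plan, Lemma 4.6 says that the average variance over a window of $h$ steps is $O(kH/h)$. The two dependences on $h$ cancel, and every scale contributes an error of about $\sqrt{kH/N}$ per step.

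## 5 A Hard Case Study

We now describe the instances behind Theorem 4.2. Let
$$p=\lfloor\min\{k/2,\;S/10,\;H\}\rfloor,$$
and suppose that $p$ is large. Bounded $p$ is treated in Appendix A.5.

There are three absorbing states, called *win*, *lose* and *draw*. For each $j\in\{1,\dots,p\}$ and $\sigma\in\{-1,+1\}$ there is a *waiting* state $(j,\sigma)$ and a *queue* state $[j,\sigma]$. The other $S-4p-3$ states are *sources*. The running cost is $0$ at win, $1$ at lose, and $1/2$ elsewhere.

The actions are $A-3$ *arms*, an action *close*, and two *bets* $z=\pm1$. Each source $s$ and arm $a$ have an unknown vector $\theta^{s,a}\in[-1,1]^p$. There is also a known offset $\mu\in[0,1]$.

| State | Action | Transition |
|---|---|---|
| source $s$ | arm $a$ | to $(j,\sigma)$ with probability $\frac{1+\sigma\theta^{s,a}_j}{2pH}$; otherwise stay |
| source $s$ | any other | stay |
| $(j,\sigma)$ | any arm | to draw with probability $1/p$; otherwise stay |
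| $(j,\sigma)$ | close | to $[j,\sigma]$ |
| $[j,\sigma]$, $j>1$ | either bet | to $[j-1,\sigma]$ |
| $[1,\sigma]$ | bet $z$ | to win with probability $\frac12+\frac{\sigma z-\mu}4$; otherwise to lose |

All unlisted actions send waiting and queue states to draw.

The probability of being in a waiting or queue state is too small to justify a measurement. A blind agent can pull an arm $p$ times, close, and then bet on the $p$ signs of $\theta^{s,a}$. Its profit is governed by $\|\theta^{s,a}\|_1/p-\mu$. Deciding which arms are profitable therefore amounts to estimating a $p$-dimensional $\ell_1$ norm for each of them.

## 6 Discussion and Conclusion

A sensing cost multiplies the sample complexity of an MDP by $\min\{1+k,S,H\}$, up to logarithms. With Proposition 4.4, this gives a precise statistical form to the view that costly sensing is easier than general partial observation.

Three questions remain open here. We have not optimized the logarithms. We have not determined the rate for coarse accuracies $\varepsilon\gg\sqrt d$, where it is known under full observation (Li et al., 2020). Finally, our algorithms search all plans, and we do not know which guarantees survive under a fast heuristic search such as the Selective Policy Improvement of Kapoor and Nair.

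## Appendix A: Proofs

### A.1 Preliminaries

Put $r=\lceil\log_2m\rceil$. For large $c_0$ we have $H\le m\le HL$ and $r,I\le L$. Since $\varepsilon\le\sqrt d$, we also have $N\ge c_1H^3L^5$.

**Plan lengths.** The ratio $\ell/(1-\alpha^\ell)$ increases with $\ell$, and $\alpha^m\le1/2$. Hence (2) gives
$$G^\pi|w|\le2m.\tag{5}$$
We will also use $\ell\alpha^\ell\le\sum_{t<\ell}\alpha^t=H(1-\alpha^\ell)$.

**Truncation.** From each state, follow minimizers in (1) until the first sensing action, and force the $m$-th action to sense if necessary. Since $J(b)\ge bV^*$, this plan has gap at most $\alpha^{m-1}k$. The resulting plan policy $\pi^\circ$ satisfies
$$V^{\pi^\circ}-V^*\le H\alpha^{m-1}k\le\eta\varepsilon.\tag{6}$$
This is the truncation bound of Kapoor and Nair.

**Concentration.** Let $h\ge1$. Consider at most $Sm^2A^h$ vectors $f$, fixed before sampling, each with entries in an interval of length $B$. Bernstein's inequality and a union bound give
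$$|(\widehat T_a-T_a)f|\le\mathrm{sd}_a(f)\sqrt{\frac{2hL}N}+\frac{BhL}N\quad\text{for all }a\text{ and }f.\tag{7}$$
The failure probability is at most $2S^2m^2A^{h+1}e^{-hL}$. For large $c_0$ this is at most $\delta':=\delta/(20Im)$.

In particular, apply (7) with $h=1$ to the $S$ coordinate indicators. Center an arbitrary $f$ at its mean under the row in question, and use Cauchy–Schwarz. On this one event, *every* $f$ with entries in an interval of length $B$ satisfies
$$|(\widehat T_a-T_a)f|\le\mathrm{sd}_a(f)\sqrt{\frac{2SL}N}+\frac{BSL}N.\tag{8}$$

**Total variance.** Let $Y_t,Y'_t,c_t$ be adapted processes with $0\le Y'_t\le Y_t\le B$, $c_t\ge0$, and $Y_t\le c_t+\alpha\mathbb E_tY'_{t+1}$. Then
$$\sum_{t\ge0}\alpha^{t+1}\,\mathbb E\sqrt{\mathrm{Var}_t(Y'_{t+1})}\le\Big(2BH\,\mathbb E\sum_{t\ge0}\alpha^tc_t\Big)^{1/2}.\tag{9}$$
Indeed, $(\alpha\mathbb E_tY'_{t+1})^2\ge Y_t^2-2Bc_t$, so
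$$\alpha^2\mathrm{Var}_t(Y'_{t+1})\le\alpha\mathbb E_tY_{t+1}^2-Y_t^2+2Bc_t.$$
Multiply by $\alpha^t$, take expectations, telescope, and apply Cauchy–Schwarz. When we use (9), the filtration includes the hidden states.

### A.2 Proof of Lemma 4.6

Consider $\varphi(b)=bW_u-\alpha^uJ(b)$. This function is convex. It is nonnegative, because $\alpha^{-u}bW_u$ is the cost of a feasible policy from $b$. It is at most $2H\alpha^u$, because $W_u\le\alpha^uH+\alpha^{\ell-1}k$ and $k\le H$. Since $\Phi_{t,u}(y)=\varphi(e_yT_{t,u})$, the first claim follows.

Jensen's inequality gives $0\le\Phi_{t-1,u}\le T_{a_{t-1}}\Phi_{t,u}$. Therefore
$$\mathrm{sd}_{a_{t-1}}(\Phi_{t,u})^2\le T_{a_{t-1}}(\Phi_{t,u}^2)-\Phi_{t-1,u}^2.$$
By telescoping, the sum in the lemma is at most
$$\mathbb E\,\Phi_{u,u}(X_u)^2\le2H\alpha^u\,\mathbb E\,\Phi_{u,u}(X_u).$$

Let $w'=a_0\cdots a_{u-1}$ be the plan that stops early and senses $X_u$. Subtracting the costs of the two plans gives
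$$\mathbb E\,\Phi_{u,u}(X_u)=e_sT_{0,u}(W_u-\alpha^uV^*)=g(s,w)-g(s,w')+\alpha^{u-1}k.$$
As $g(s,w')\ge0$, the lemma follows. ∎

### A.3 Proof of Theorem 4.5

For a plan $w$ of length $\ell$, telescoping gives
$$\widehat Q_wV^*-Q_wV^*=\sum_{t=1}^{\ell}\widehat T_{0,t-1}\,(\widehat T_{a_{t-1}}-T_{a_{t-1}})W_t.\tag{10}$$

**Step 1: one-step errors.** We construct vectors $\rho_t\ge0$, depending on $w$ and the true model but not on the samples, such that
$$|(\widehat T_{a_{t-1}}-T_{a_{t-1}})W_t|\le\rho_t+\frac{17HmL}{N}\quad\text{for all }w\text{ and }1\le t\le|w|.\tag{11}$$

If $d=S$, then $S\le m$, and (8) gives (11) with
$$\rho_t=2\sqrt{SL/N}\;\mathrm{sd}_{a_{t-1}}(W_t).\tag{12}$$

If $d<S$, we use chaining. For $0\le j\le r$, let $u_j(t)=2^j\lceil t/2^j\rceil$. Then $u_0(t)=t$, $u_r(t)\ge\ell$, and $u_j(t)-t<2^j$.

Put $F_{t,u}=W_t-\Phi_{t,u}$. For $u<\ell$, definition (4) gives
$$F_{t,u}(y)=\sum_{v=t}^{u-1}\alpha^ve_yT_{t,v}C_{a_v}+\alpha^uJ(e_yT_{t,u}).$$
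For $u\ge\ell$ we have $F_{t,u}=W_t$. In both cases $F_{t,u}$ is determined by $t,u,\ell$ and at most $u-t$ actions of the plan. Also $F_{t,t}=\alpha^tV^*$, up to an additive constant when $t=\ell$. Now write
$$W_t=F_{t,t}+\sum_{j=1}^rD_{t,j},\qquad D_{t,j}=F_{t,u_j(t)}-F_{t,u_{j-1}(t)}=\Phi_{t,u_{j-1}(t)}-\Phi_{t,u_j(t)}.$$

The first expression shows that $D_{t,j}$ takes at most $m^2A^{2^j}$ values as $w$ and $t$ vary. The second shows that its entries lie in $[-2H,2H]$, and that its standard deviation is at most the sum of those of the two $\Phi$ terms. Apply (7) to $V^*$ with $h=1$, and to the vectors $D_{t,j}$ with $h=2^j$. Since $\sum_{j\le r}2^j\le4m$, we obtain (11) with
$$\rho_t=4\sqrt{\frac LN}\Big(\alpha^t\,\mathrm{sd}_{a_{t-1}}(V^*)+\sum_{j=0}^{r-1}2^{j/2}\,\mathrm{sd}_{a_{t-1}}(\Phi_{t,u_j(t)})\Big).\tag{13}$$

**Step 2: replacing empirical beliefs by true beliefs.** Define $R_\ell=0$ and $R_{t-1}=\rho_t+T_{a_{t-1}}R_t$. Write
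$$R(s,w):=R_0(s)=\sum_{t=1}^\ell\mathbb E\,\rho_t(X_{t-1}).$$
In both cases $\|\rho_t\|=O(H\sqrt{mL/N})$. Since $N\ge c_1m^3L$, we have $0\le R_t\le H$ for large $c_1$.

Let $\psi(x)=x-x^2/(4H)$. Its slope on $[0,H]$ lies in $[1/2,1]$. With $a=a_{t-1}$, we have $\mathrm{sd}_a(\psi(R_t))\le\mathrm{sd}_a(R_t)$ and
$$T_a\psi(R_t)=\psi(T_aR_t)-\frac{\mathrm{sd}_a(R_t)^2}{4H}.$$
Apply (7) with $h=m$ to all the vectors $\psi(R_t)$, and use $xy\le x^2/(4H)+Hy^2$. The variance terms cancel, leaving
$$\widehat T_a\psi(R_t)\le\psi(T_aR_t)+\frac{3HmL}N\le\psi(R_{t-1})-\frac{\rho_t}2+\frac{3HmL}N.$$
Multiplying by $\widehat T_{0,t-1}$ and summing over $t$ yields $\sum_t\widehat T_{0,t-1}\rho_t\le2R_0+6\ell HmL/N$. Together with (10), (11) and (5), this gives, for every plan policy,
$$G^\pi\mathrm{err}\le2G^\pi R+\frac{46Hm^2L}N.\tag{14}$$

We have used (7) at most $r+2\le2m$ times, so the failure probability is at most $\delta/(10I)$. The rest of the proof is deterministic.

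**Step 3: the case $d<S$.** Fix $s$, $w$ and a level $j$, and write $g=g(s,w)$. Each positive multiple $u<\ell$ of $2^j$ equals $u_j(t)$ for exactly $2^j$ times $t$, all at most $u$. By Cauchy–Schwarz and Lemma 4.6,
$$2^{j/2}\sum_{t:\,u_j(t)=u}\mathbb E\,\mathrm{sd}_{a_{t-1}}(\Phi_{t,u})(X_{t-1})\le2^j\big(\sqrt{2Hg}+\alpha^{u-1}\sqrt{2Hk}\big).$$
Times with $u_j(t)\ge\ell$ contribute zero. Summing over $u$, the total for level $j$ is at most
$$\ell\sqrt{2Hg}+H(1-\alpha^\ell)\sqrt{2Hk}.$$

For the first term of (13), apply (9) along the whole trajectory of $\pi$, with $Y_t=Y'_t=V^*(X_t)$, $B=H$ and $c_t=1+k$. The hypothesis holds by the sensing option in (1). The resulting bound is $\sqrt{2H^3(1+k)}$. Using (2), we conclude that
$$2G^\pi R\le8\sqrt{L/N}\,\Big((r+1)\sqrt{2H^3(1+k)}+r\,G^\pi\big(|w|\sqrt{2Hg}\big)\Big).$$
Next,
$$8r\sqrt{L/N}\,|w|\sqrt{2Hg}\le \frac g2+\frac{64r^2LH|w|^2}{N},$$
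and $G^\pi|w|^2\le2m^2$ by (5). In the present case $1+k\le2d$, because $k\le H$. So (14) and (2) give
$$G^\pi\mathrm{err}\le\tfrac12(V^\pi-V^*)+O\Big(\sqrt{\frac{L^3H^3d}N}+\frac{L^5H^3}N\Big).\tag{15}$$

**Step 4: the case $d=S$.** At time $t_i+t$, which is $t<|w|$ steps into the current plan $w$, let $Y_{t_i+t}=\alpha^{-t}W_t(X_{t_i+t})$. Let $Y'=Y$, except at observation times, where $Y'_{t_i}=V^*(X_{t_i})\le Y_{t_i}$.

The hypotheses of (9) hold with $B=2H$ and with $c_t$ the cost actually paid, including fees. From (12),
$$2G^\pi R\le8H\sqrt{\frac{SL\,V^\pi}N}\le8\sqrt{\frac{SLH^3}N}+\tfrac12(V^\pi-V^*)+\frac{32SLH^2}N,$$
where we used $V^\pi\le H+(V^\pi-V^*)$. Since $S=d\le H$, (15) holds again.

By (3) and $\varepsilon\le d$, the last term of (15) is at most $\eta\varepsilon$ for large $c_1$. ∎

### A.4 Proofs of Theorem 4.1 and Corollary 4.3

Consider a call $\mathsf{Refine}(\bar V,\beta)$ with $\beta\ge\varepsilon$ and $\|\bar V-V^*\|\le\beta$. We show that, except with probability $\delta/I$, the returned vector and the value of the returned policy are both within $\beta/2$ of $V^*$.

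**An auxiliary problem.** Let $\xi(s,w)=(\widehat Q_w\bar V-Q_w\bar V)(s)$ and $f=\bar V-V^*$. The vector $f$ is fixed before $\widehat T$ is drawn. Apply (7) with $h=m$ to all vectors $T_{t,\ell}f$. Each one-step error is then at most $\eta\beta/H$. Telescoping as in (10) gives $\|(\widehat T_w-T_w)f\|\le|w|\eta\beta/H$, and hence
$$|\xi(s,w)|\le\mathrm{err}(s,w)+\eta\beta(1-\alpha^{|w|}).\tag{16}$$

Define the monotone contractions
$$B_wV=Q_wV+\xi(\cdot,w)=\widehat Q_w\bar V+\alpha^{|w|}T_w(V-\bar V).$$
They describe a problem with the true transitions and perturbed costs. Its policy values are $U^\pi=V^\pi+G^\pi\xi$. Its optimal value $U^*$ is the fixed point of $\min_wB_w$. Theorem 4.5, (16) and (2) give
$$|U^\pi-V^\pi|\le2\eta\beta+\tfrac12(V^\pi-V^*).$$
Using (6) for the upper bound on $U^*$, we obtain, for every plan policy $\pi$,
$$-2\eta\beta\le U^*-V^*\le4\eta\beta,\qquad V^\pi-V^*\le2(U^\pi-V^*)+4\eta\beta.\tag{17}$$

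**The inner loop.** Let $f'$ be fixed before the tables are drawn. By Hoeffding's inequality, except with probability $\sum_\ell2SA^\ell e^{-\ell L}\le\delta'$, all plans satisfy
$$\|(\widetilde T_w-T_w)f'\|\le\|f'\|\sqrt{\frac{2|w|L}{\lfloor N'/|w|\rfloor}}\le\frac{\eta|w|\,\|f'\|}H.$$
Take $f'=V_{n-1}-\bar V$. Whenever $\|f'\|\le2\beta$, iteration $n$ then satisfies
$$B_wV_{n-1}\le\widetilde B_w\le B_wV_{n-1}+4\eta\beta(1-\alpha^{|w|}).\tag{18}$$

We claim that for all $n$,
$$U^*\le V_n\le V_0,\qquad V_n\le U^*+4\eta\beta+4\beta\alpha^n.\tag{19}$$
For $n=0$ this follows from (17). Suppose it holds for $n-1$. Then $\|V_{n-1}-\bar V\|\le2\beta$, so (18) applies. The first inequality in (18) gives $V_n\ge U^*$, and $V_n\le V_0$ holds by construction. The second inequality in (18), applied at each state to a plan attaining $U^*$, gives the last bound in (19).

Let $V$ be the final iterate. As $\alpha^{5H}\le\eta$, we have
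$$V^*-2\eta\beta\le V\le V^*+12\eta\beta<V_0.$$
So every state was updated at least once. If the last update at $s$ was in iteration $n$, then
$$V(s)\ge(B_{\pi(s)}V_{n-1})(s)\ge(B_{\pi(s)}V)(s).$$
Iterating this inequality gives $U^\pi\le V$. By (17), $V^\pi-V^*\le28\eta\beta\le\beta/2$. The total failure probability is at most $\delta/(10I)+(1+\lceil5H\rceil)\delta'\le\delta/I$.

The first call is valid because $2^I\varepsilon\ge H$, and the last has $\beta=2\varepsilon$. The number of queries is $SAI(N+\lceil5H\rceil N')=O(SAH^3dL^6/\varepsilon^2)$. This proves Theorem 4.1. ∎

**The corollary.** With at least $c_1SH^2L$ samples per pair, (8) gives $\|(\widehat T_a-T_a)f\|\le\eta\|f\|/H$ for all $f$ simultaneously. So (16) and (17) hold even when $\bar V$ depends on the samples.

Let $\bar V$ be the optimal value of the empirical truncated MDP, let $\hat\pi$ attain it, and put $\beta=\max\{\varepsilon,\|\bar V-V^*\|\}$. Since $B_w\bar V=\widehat Q_w\bar V$, we have $\bar V=U^*=U^{\hat\pi}$. The first part of (17) forces $\beta=\varepsilon$. The second gives $V^{\hat\pi}-V^*\le12\eta\varepsilon$. ∎

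### A.5 Proof of Theorem 4.2

Use the instances of Section 5, and note that $p\le d\le10(p+1)$. Assume first that $p\ge p_0$, a large absolute constant. Put $\kappa=10^{-6}$.

**Step 1: two priors.** We use Lemma 1 of Cai and Low (2011). For every even $K\ge2$, there are probability measures $\nu_-,\nu_+$ on $[-1,1]$ with equal moments up to order $K$ and
$$\int|x|\,d\nu_+-\int|x|\,d\nu_-=2\delta_K.$$
Here $\delta_K$ is the error of the best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $K$. By Bernstein's theorem, quoted there, $\delta_K=\Theta(1/K)$.

Let $K$ be the least even integer with $2^K\ge10p$. Set
$$\Delta=\frac{4\varepsilon}{\kappa H},\qquad\tau=\frac\Delta{\delta_K}.$$
Since $\varepsilon\le c\sqrt d$ and $H\ge p$, we have $\tau\le1$ for small $c$. Draw the coordinates of $\theta$ independently from $\nu_\pm$ and multiply them by $\tau$. Choose $\mu$ so that $\mathbb E|\theta_j|=\mu\pm\Delta$ in the two cases.

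By Kolmogorov's maximal inequality, the event
$$\max_{i\le p}\Big|\sum_{j\le i}\big(|\theta_j|-(\mu\pm\Delta)\big)\Big|\le\kappa\Delta p\tag{20}$$
fails with probability at most $1/(\kappa^2\delta_K^2p)\le1/10$. Let $\Pi_\pm$ be the two laws of $\theta$ conditioned on (20).

**Step 2: the priors are hard to distinguish.** Take
$$n=\Big\lfloor\frac{pHK}{12\tau^2}\Big\rfloor$$
samples of one source-arm pair, first under the unconditioned priors. Reveal which samples land on each index $j$, and let $n_j$ be their number. This information has the same law for every $\theta$.

Given it, the signs belonging to different indices are independent. Those of index $j$ have density $\mathbb E\prod_{i\le n_j}(1+\theta_j\sigma_i)$ with respect to the uniform law. By Parseval's identity and moment matching, the total variation distance between the two versions of this law is at most
$$\Big(\sum_{i>K}\binom{n_j}i\tau^{2i}\Big)^{1/2}.$$
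For $i>K$,
$$\mathbb E\binom{n_j}i\tau^{2i}\le\frac1{i!}\Big(\frac{n\tau^2}{pH}\Big)^i\le\Big(\frac e{12}\Big)^i\le4^{-i}.$$
By Jensen's inequality and a sum over $j$, the two laws of the $n$ samples are within $p2^{-K}\le1/10$ in total variation. Under $\Pi_-$ and $\Pi_+$ they are therefore within $3/10$.

**Step 3: sensing does not help.** Start at a source $s$ and follow any fixed action sequence. At all times, the waiting states have total probability at most $H^{-1}\sum_{i\ge0}(1-1/p)^i=p/H$. The same bound holds for the queue states, because close discards the old queue.

Given any policy $\pi$, possibly randomized, let $\pi^\flat$ simulate it without sensing, answering each requested measurement with "$s$". Fix the random seed, and couple the two runs until a true measurement returns another state. If that state is absorbing, $\pi^\flat$ loses nothing. If it is a waiting or queue state, $\pi^\flat$ loses at most $H$, discounted to that time.

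Given that all earlier measurements returned $s$, the latter outcome has probability at most $2p/H$. Each measurement costs $k\ge2p$. Hence $V^{\pi^\flat}(s)\le V^\pi(s)$ for every value of the unknown vectors.

**Step 4: a good policy yields a test.** Run $\pi^\flat$ from $s$. Let $\zeta$ be the time of entering win or lose, with $\alpha^\infty=0$. Define
$$q_{a,j}=\mathbb E\big[\alpha^\zeta;\ \text{the state left }s\text{ through arm }a\text{ with index }j\big],\qquad q=\sum_{a,j}q_{a,j}.$$
These numbers depend on $\pi$ but not on the unknown vectors. The index is uniform, and index $j$ is resolved only after $j$ consecutive bets. Hence $q_{a,j}$ is nonincreasing in $j$, and $\sum_aq_{a,1}\le1/p$.

Given the arm, the index and the timing, the sign has mean $\theta^{s,a}_j$ and is independent of the bets. So the profit $H/2-V^{\pi^\flat}(s)$ is at most
$$\frac H4\sum_{a,j}q_{a,j}\big(|\theta^{s,a}_j|-\mu\big),\tag{21}$$
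with equality if each bet has the sign of the corresponding $\theta^{s,a}_j$. Suppose each vector satisfies (20). By summation by parts, replacing each $|\theta^{s,a}_j|-\mu$ by the corresponding $\pm\Delta$ changes the sum in (21) by at most $\kappa\Delta$. Recall that $\varepsilon=\kappa H\Delta/4$.

*Suppose all arms at $s$ come from $\Pi_-$.* The profit is at most $(H\Delta/4)(\kappa-q)$, while playing close forever has profit zero. Every $\varepsilon$-optimal $\pi$ therefore has $q\le2\kappa$.

*Suppose instead that one arm comes from $\Pi_+$.* Consider the schedule that repeatedly pulls this arm $p$ times, closes, and bets on its $p$ signs. Its first $\lceil H/p\rceil$ rounds contain at least $H$ pulls and last at most $6H$ steps. A waiting state survives until the next close with probability at least $1/e$. This schedule thus has
$$q\ge4^{-6}e^{-1}(1-e^{-1})\ge10\kappa,$$
and profit at least $9\kappa H\Delta/4$. Every blind policy has profit at most $(H\Delta/4)(q+\kappa)$. So every $\varepsilon$-optimal $\pi$ has $q\ge7\kappa$.

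**Step 5: adaptive learners.** There are at least $SA/8$ source-arm pairs. Let $\mathbb P_-$ be the law of the learner's run when all their vectors are drawn independently from $\Pi_-$. Suppose the budget is at most $(n+1)SA/80$. By Markov's inequality, some pair $(s,a)$ is queried more than $n$ times with $\mathbb P_-$-probability at most $1/10$. Let $\mathbb P_+$ be the law obtained by drawing this one vector from $\Pi_+$.

Let $E$ be the event that $(s,a)$ is queried at most $n$ times and the output has $q\le2\kappa$ at $s$. Step 4 gives $\mathbb P_-(E)\ge3/4-1/10$ and $\mathbb P_+(E)\le1/4$. But $E$ is determined by the first $n$ samples of $(s,a)$, together with independent randomness that has the same law in both cases. Step 2 gives $\mathbb P_-(E)-\mathbb P_+(E)\le3/10$, a contradiction.

Since $n+1=\Omega(pH^3/(\varepsilon^2K))$ and $K=O(\log 2d)$, the theorem follows when $p\ge p_0$.

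**Step 6: bounded $p$.** Here $d=O(1)$. Keep only win, lose and $S-2$ sources, with $A-1$ arms and one idle action. An arm leaves its source with probability $1/H$. It then goes to win with probability $(1+\theta)/2$, and otherwise to lose. Let $\Pi_\pm$ be the point masses at $\theta=\pm\tau$, where $\tau=20\varepsilon/H\le1/2$.

Step 3 now holds for every $k\ge0$, because every other reachable state is absorbing. Let $q=\mathbb E\alpha^\zeta$. If all arms at $s$ are negative, the profit is $-H\tau q/2$, so $\varepsilon$-optimality forces $q\le1/10$. If one arm is positive, always pulling it gives $q=\alpha/(1+\alpha)\ge1/3$, so $\varepsilon$-optimality forces $q>1/5$.

One sample has Kullback–Leibler divergence $O(\tau^2/H)$ between the two cases. By Pinsker's inequality, the argument of Step 5 applies with threshold $1/10$ and $n+1=\Omega(H/\tau^2)=\Omega(H^3/\varepsilon^2)$. ∎

### A.6 Proof of Proposition 4.4

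For bounded $S$, use Step 6 above. Otherwise let $p=\lfloor S/5\rfloor$. Keep the states $(j,\sigma)$, win and lose, and make all remaining states sources. Sources behave as in Section 5. At $(j,\sigma)$ a bet $z$ is resolved immediately, with the same probability of winning as before, and any other action counts as the bet $+1$. The free observation reveals the whole state except $\sigma$.

A measurement is informative only if the next state is some $(j,\sigma)$. This has conditional probability at most $1/H$, and the information saves at most $H$. Since $k\ge1$, a policy is made no worse by dropping its measurements and answering them with the free observation and $\sigma=+1$. This replaces Step 3.

In Step 4, $q_{a,j}$ is now constant in $j$ and still does not depend on the unknown vectors. A bet may depend on the arm and the index, but is conditionally independent of $\sigma$, so (21) remains valid. Always pulling the positive arm and betting on the sign of $\theta_j$ gives $q=\alpha^2/(1+\alpha)\ge10\kappa$.

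Steps 1, 2 and 5 are unchanged, and $\varepsilon\le cH/\log S$ ensures $\tau\le1$. The resulting bound is $\Omega(SA\cdot pH^3/(\varepsilon^2\log p))$, as claimed. ∎
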